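\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RQ}{R_{\mathcal Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Worst-Case and Pointwise Convergence Exponents of Deterministic Quantized Algorithms in Network Utility Maximization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many bits a network must transmit for each additional bit of accuracy in the solution of a network utility maximization (NUM) problem. The utilities are private, strongly concave and twice continuously differentiable, with known curvature bounds. The constraint matrix is public, and the $n$ agents and network nodes broadcast on its graph. Every deterministic algorithm with a fixed transmission schedule is allowed, and local computation is free. When the curvature ratio and the conditioning of the constraints are bounded by a sufficiently large fixed power of $n$, we show that the cost, in the worst case over networks and utilities, is $n^{3/2}$ up to logarithmic factors. This cost never amortizes: it holds on one fixed network, with fixed curvature bounds, as the error tends to zero. In contrast, on every connected network a single algorithm has asymptotic cost $O(n\log^2 n)$ for each fixed problem, and no algorithm has cost below $n$ for all problems. The $O(n\log^2n)$ bound is uniform over any class of utilities with equicontinuous curvatures.
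\end{abstract}

\section{Introduction}
\subsection{Motivation}
In network utility maximization (NUM) \cite{KMT}, $M$ agents share $N$ resources and must find the best allocation although each knows only its own utility. Nekouei, Alpcan, Nair and Evans \cite{NANE} asked how fast this can be done when the agents and the nodes in charge of the resources broadcast $\RQ$ bits per step in total. For the quantized primal-dual (PD) algorithm, they bounded the exponent of the mean square error from below by $-2\RQ/n$ plus a curvature term, where $n=M+N$. They also observed that the cost of running the algorithm grows linearly in $n$.

This suggests that one bit of accuracy should cost about $n$ transmitted bits. Whether any algorithm achieves this is a separate question. Iterative methods send few bits per step, but need many steps on a poorly conditioned network. A Newton method needs few steps, but must first learn the curvatures of the utilities. If curvatures have to be learned only once, that expense has no effect on an asymptotic exponent. We show that it can be amortized on each fixed problem, and that it cannot be amortized uniformly over a class defined by curvature bounds, as in \cite{NANE}.

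\subsection{Related Work}
Adaptive quantizers can preserve the linear convergence of a given iteration \cite{MSL,MSLee,LKH}. The resulting cost depends on its contraction factor. For example, the construction of Michelusi \emph{et al.} \cite{MSLee} needs $O((1-\rho)^{-1}\log(1+(1-\rho)^{-1}))$ bits per variable and per bit of accuracy if that factor is $\rho$. Lower bounds for decentralized problems with coupling constraints, such as those of \cite{Obz}, count rounds of first-order methods and do not cover arbitrary messages.

Tsitsiklis and Luo \cite{TL} initiated the study of arbitrary protocols for convex optimization. Their two-party lower bound is linear in the dimension and in $\log(1/\varepsilon)$. Bounds quadratic in the dimension are known for exact linear algebra \cite{VWW} and for one-way approximate regression \cite{DKS}. Ghadiri \emph{et al.} \cite{Gha} give efficient protocols for regression and decomposable minimization in the coordinator and blackboard models. A lower bound for a single well-conditioned linear system says nothing about an exponent, because the parties can exchange a coarse copy of the matrix once and use it as a preconditioner. Our hard problems contain a new matrix at every scale, although each agent holds only a function of one variable.

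The proofs borrow several ideas. The converse uses the tridiagonal chains of Nemirovsky \cite{Nem}, the simulation method of Raz and McKenzie \cite{RM}, the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW}, and pointer chasing \cite{NW}. Lemma~\ref{L:hit} is a statement of the type proved in \cite{FR,KR}. The algorithms use ball growing \cite{Awe}, nested dissection \cite{Geo}, iterative refinement \cite{AKPS}, the entropic barrier \cite{BE} and its strong self-concordance \cite{LLV}. Lazy maintenance of an elimination tree inside an interior point method appears in \cite{DLY}.

\subsection{Contributions}
We consider deterministic algorithms with a fixed schedule, a public constraint matrix and unlimited local computation. First, we construct sparse networks of diameter at most $D$, with polynomial curvature ratio and conditioning, on which every such algorithm pays $n\min\{D,\sqrt n\}$ bits per bit of accuracy in the worst case, up to logarithmic factors (Theorem~\ref{T:conv}). Second, we match this bound on every connected network, up to a factor polylogarithmic in the size and the conditioning (Theorem~\ref{T:ach}). Third, we give one algorithm whose asymptotic cost on every fixed problem is $O(n\log^2n)$, whatever the topology and the conditioning (Theorem~\ref{T:point}). The worst-case and pointwise exponents can therefore differ by a factor of nearly $\sqrt n$.

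Section~\ref{S:model} gives the model and Section~\ref{S:res} the results. Section~\ref{S:scheme} describes the algorithms, and Section~\ref{S:conc} concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{S:model}
The problem is
\begin{equation}\label{E:num}
\text{maximize}\quad\sum_{i=1}^M U_i(x_i)\qquad\text{subject to}\quad Ax=b,
\end{equation}
where $A\in\R^{N\times M}$ has full row rank and $N<M$. Agent $i$ knows $U_i$, and network node (NN) $j$ knows $b_j$. The optimal PD pair $y^\star=(x^\star,\lambda^\star)$ is determined by $U_i'(x_i^\star)=(A^\top\lambda^\star)_i$ and $Ax^\star=b$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and $\log$ has base two. The class $\mathcal P(A,\kappa)$ consists of the problems for which:
\begin{enumerate}
\item each $U_i$ is twice continuously differentiable on $\R$;
\item the curvature $-U_i''$ lies in $[1,\kappa]$ everywhere;
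\item $|y^\star|\le1$.
\end{enumerate}
The last condition fixes the unit in which errors are measured. Put
\[
\chi=\max\{2,\|A\|,1/\sigma_{\min}(A)\},\qquad \Gamma=n\kappa\chi,\qquad L=\log\Gamma .
\]

\subsection{Quantizer Structure}
Agents and NNs are called vertices. Under a \emph{scheme} $\mathcal Q$, vertex $v$ broadcasts at time $k$ one symbol from a finite alphabet $\mathcal A_{v,k}$ and forms an estimate of its own coordinate of $y^\star$. The symbol and the estimate are arbitrary measurable, deterministic functions of the vertex's data and of the symbols that it has heard before. These functions are defined for all local data satisfying conditions 1 and 2. They and the alphabets are chosen in advance and may depend on $A$ and $\kappa$. An alphabet of size one means silence.

The quantized PD algorithm of \cite{NANE}, with a fixed initial condition and quantizers chosen without the private data, is one such scheme. We write $\epsilon_k$ for the vector of estimates at time $k$ minus $y^\star$.

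\subsection{Communication Graph and Communication Cost}
As in \cite{NANE}, agent $i$ and NN $j$ hear each other exactly when $A_{ji}\ne0$. This graph is assumed connected, and $D$ denotes its diameter. A broadcast is charged once, however many vertices hear it. The number of bits sent before time $k$ and the total data rate are
\[
B_k=\sum_{t<k}\sum_v\log|\mathcal A_{v,t}|,\qquad \RQ=\lim_{k\to\infty}B_k/k .
\]
We assume that the limit exists and lies in $(0,\infty)$.

\section{Results and Discussions}\label{S:res}
Throughout, $C$ and the constants implied by $O(\cdot)$ are absolute.

\subsection{Asymptotic behavior of the distance to the optimum}
\begin{definition}
The lower and upper \emph{distance decay exponents} (DDEs) of a scheme on a class $\mathcal C$ of problems are
\[
\underline{\mathsf d}(\mathcal C)=\liminf_{k\to\infty}\frac1k\log\sup_{\mathcal C}|\epsilon_k|^2,\qquad
\overline{\mathsf d}(\mathcal C)=\limsup_{k\to\infty}\frac1k\log\sup_{\mathcal C}|\epsilon_k|^2 .
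\]
\end{definition}
We call the exponent \emph{worst-case} if $\mathcal C=\mathcal P(A,\kappa)$ and \emph{pointwise} if $\mathcal C$ is a single problem. An exponent $-2\RQ/K$ means that one bit of accuracy costs $K$ transmitted bits. The main result is the following converse.

\begin{theorem}\label{T:conv}
There is a constant $C$ such that, for all $n,D\ge C$, some matrix $A$ has a graph with at most $n$ vertices, at most $n$ edges and diameter at most $D$, has $\chi\le n^C$, and forces every scheme to satisfy
\[
\underline{\mathsf d}\big(\mathcal P(A,n^C)\big)\ \ge\ -\frac{C\log^{10}n}{n\min\{D,\sqrt n\}}\,\RQ .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A:conv}.\end{IEEEproof}

The network and the curvature bounds do not change as $k$ grows. For $D\ge\sqrt n$, the guaranteed exponent per transmitted bit is smaller in magnitude than $2/n$ by a factor of nearly $\sqrt n$. The next theorem shows that no polynomially conditioned network is substantially worse.

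\begin{theorem}\label{T:ach}
For every $A$ as in Section~\ref{S:model} and every $\kappa\ge1$, some scheme satisfies
\[
\overline{\mathsf d}\big(\mathcal P(A,\kappa)\big)\ \le\ -\frac{\RQ}{C\,n\min\{D,\sqrt n\}\,L^{6}} .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A:ach}.\end{IEEEproof}

No sparsity is assumed here, and the conditioning enters only through $L$. The answer changes when the problem is fixed before the limit is taken.

\begin{theorem}\label{T:point}
For every $A$ as in Section~\ref{S:model} and every $\kappa\ge1$, there is a single scheme such that
\[
\overline{\mathsf d}(\mathcal C)\ \le\ -\frac{\RQ}{C\,n\log^2n}
\]
for every $\mathcal C\subset\mathcal P(A,\kappa)$ whose functions $U_i''$ are equicontinuous on $[-4,4]$. In particular, this holds for each single problem. Conversely, every scheme has pointwise exponent $\underline{\mathsf d}\ge-2\RQ/n$ on almost every problem of $\mathcal P(A,\kappa)$ with $U_i(x)=c_ix-x^2/2$, with respect to Lebesgue measure on $(c,b)$.
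\end{theorem}
\begin{IEEEproof}See Appendix~\ref{A:point}.\end{IEEEproof}

Thus the order $\RQ/n$ found in \cite{NANE} is attainable pointwise on every network, up to a factor $\log^2n$ that does not involve $\kappa$ or $\chi$. It is attainable uniformly under any common modulus of continuity of the curvatures, and the scheme need not know that modulus. Theorem~\ref{T:conv} shows that curvature bounds alone do not suffice.

\subsection{The distance in the non-asymptotic regime}
\begin{corollary}\label{C:fin}
For the class of Theorem~\ref{T:conv}, every scheme and every $k$,
\begin{equation}\label{E:fin}
\log\sup|\epsilon_k|\ \ge\ -O(\log n)-O\!\left(\frac{\log^{10}n}{n\min\{D,\sqrt n\}}\right)B_k .
\end{equation}
For every $\varepsilon$ below a fixed negative power of $n$, the least number of bits that guarantees error $\varepsilon$ on this class is $n\min\{D,\sqrt n\}\log(1/\varepsilon)$, up to powers of $\log n$.
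\end{corollary}
\begin{IEEEproof}
Inequality \eqref{E:fin} is proved in Appendix~\ref{A:conv}. For the upper bound, repeat the slow step of Section~\ref{S:scheme} $\lceil\log(1/\varepsilon)\rceil$ times.
\end{IEEEproof}

\begin{corollary}\label{C:ms}
For every scheme there is a random problem in the class of Theorem~\ref{T:conv} for which $\liminf_k k^{-1}\log\E|\epsilon_k|^2$ obeys the bound of that theorem.
\end{corollary}
\begin{IEEEproof}
For each $k\ge1$ take a problem that attains half of the supremum in \eqref{E:fin}, and give it probability proportional to $k^{-2}$.
\end{IEEEproof}
The distribution in Corollary~\ref{C:ms} depends on the scheme, so the corollary is not a bound for randomized schemes.

\section{An Optimum Achieving Quantization Scheme}\label{S:scheme}
Both schemes zoom in on the optimum. They keep a public radius $\rho$ and a center $\hat y=(\hat x,\hat\lambda)$ with $|\hat y-y^\star|\le\rho$. Each coordinate of $\hat y$ is known to its vertex and to that vertex's neighbors. Initially $\hat y=0$ and $\rho=1$. The vertices can then form the \emph{rescaled problem} with data
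\[
\rho^{-2}\big[U_i(\hat x_i+\rho x)-\rho x(A^\top\hat\lambda)_i\big],\qquad \rho^{-1}(b-A\hat x).
\]
It lies in $\mathcal P(A,\kappa)$ and has optimum $(y^\star-\hat y)/\rho$. A step solves it approximately. Each vertex then broadcasts its rounded coordinate, and the center and radius are updated.

A \emph{slow step} halves $\rho$ on every problem and costs $O(n\min\{D,\sqrt n\}L^6)$ bits. Regions of radius about $\sqrt n$ collect coarse descriptions of their utilities. The $O(\sqrt n)$ variables shared between regions are then found by an interior point method on a tree. Repeating slow steps gives Theorem~\ref{T:ach}.

A \emph{fast step} divides $\rho$ by $\Gamma$ and costs $O(nL\log^2n)$ bits. It is a Newton step with a public matrix, and is valid only if that matrix contains nearly correct curvatures. The scheme of Theorem~\ref{T:point} works in epochs. Epoch $t$ consists of a slow step, an announcement of the current curvatures to all vertices, and $t$ fast steps. The fast steps are replaced by dummy symbols if some agent reports that its curvature still varies too much near the center.

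The schemes can be run at one bit per step, which gives $\RQ=1$. We optimize accuracy per bit and make no claim about the largest rate at which they can run.

\section{Conclusions}\label{S:conc}
For deterministic schemes with a fixed schedule, and polynomial curvature ratio and conditioning, the best worst-case DDE on the hardest networks is of order $-\RQ/n^{3/2}$. The best exponent that one scheme attains on every fixed problem is of order $-\RQ/n$ on every network. Both statements hold up to logarithmic factors. We have not determined the worst-case exponent for randomized schemes or for a small curvature ratio. The algorithms use exact local integration and are not claimed to be computationally efficient.

\appendices
\section{Proof of Theorem \ref{T:conv}}\label{A:conv}
Two parties, Alice and Bob, will simulate the two ends of a long network. We first show that after nearly $m^2$ bits they know almost nothing about a number $p$ attached to a linear system of dimension $O(m)$. We then build utilities whose optimum has a digit expansion. One digit solves such a system. The next is an address that depends on $p$ and selects the system at the following scale.

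Here $m$ is a large power of two, and
\[
\delta=(\ln m)^{-3},\quad \Delta=\delta m,\quad q=\lfloor\delta^2m\rfloor,\quad \eta=m^{-45},\quad\theta=m^{-51},\quad C_0=\lfloor q/8\rfloor\lfloor\Delta\rfloor .
\]
Thus $C_0$ has order $m^2/\log^9m$. Standard Gaussian measure is denoted by $\gamma$.

\subsection{Preliminary Lemmas}
\begin{lemma}\label{L:hit}
Let $X$ be a random $m\times q'$ matrix with $1\le q'\le q$ and $\|X\|\le3\sqrt m$, and let $z\in\R^m$ be an independent random vector. Suppose that the laws of $z$ and of $Xu$, for every unit vector $u$, are at most $e^{7\Delta}\gamma$. Then $\Pr\{|X^\top z-a|\le\theta\}\ge e^{-\Delta/4}$ whenever $|a|\le1$.
\end{lemma}
\begin{IEEEproof}
\emph{High frequencies.} Let $K$ be the operator on $L^2(\gamma)$ with kernel $e^{i\rho\ip xz}$. The kernel of $KK^*$ is $e^{-\rho^2|x-x'|^2/2}$, whose Hilbert--Schmidt norm is $(1+4\rho^2)^{-m/4}$. Hence $\|K\|\le(1+4\rho^2)^{-m/8}$. The densities of $z$ and $Xu$ have $L^2(\gamma)$ norms at most $e^{7\Delta/2}$. With $\tau=6\sqrt\delta$, it follows that
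\begin{equation}\label{E:four}
|\E e^{i\ip\omega{X^\top z}}|\le e^{7\Delta}(1+4|\omega|^2)^{-m/8}\le e^{-2\Delta}\qquad(|\omega|\ge\tau).
\end{equation}

\emph{Typical size.} Let $\lambda_i$ be the eigenvalues of $\E zz^\top$. The relative entropy of $z$ from $\gamma$ is at most $7\Delta$. Since Gaussians maximize entropy, $\sum_i(\lambda_i-1-\ln\lambda_i)\le14\Delta$. So the eigenvalues above $4$ sum to $O(\Delta)$. For unit vectors $u$ and $f$ we have $\E\exp(\ip{Xu}f^2/4)\le\sqrt2e^{7\Delta}$. Jensen's inequality over a $1/2$-net of at most $5^q$ vectors $u$ gives $\E|X^\top f|^2=O(\Delta)$. Expanding in the eigenvectors,
\[
\E|X^\top z|^2\le4\E\|X\|_F^2+O(\Delta^2)\le36mq+O(\Delta^2)=O(\Delta^2).
\]

\emph{Interpolation.} Put $\sigma=\theta/m$ and $F(y)=\E\exp(-|X^\top z-y|^2/2\sigma^2)$. With probability at least $1/2$, $X^\top z$ lies in a ball of radius $O(\Delta)$, which is covered by $m^{O(q)}$ balls of radius $\sigma$. Hence $F(y_0)\ge m^{-O(q)}$ for some $y_0$ with $|y_0-a|+1\le R$, where $R$ is a constant multiple of $\Delta$.

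Write the Gaussian bump as an average of characters, and let $F_0$ be the part of $F$ with frequencies $|\omega|\le\tau$. It is real, its $J$th directional derivatives are at most $\tau^J$ in size, and $|F-F_0|\le e^{-2\Delta}$ by \eqref{E:four}. If the lemma fails, then $|F_0|\le2e^{-\Delta/4}$ on the ball of radius $\theta/2$ about $a$.

Take $J=\lceil e^2\tau R\rceil$ equally spaced points spanning a diameter of that ball, on a line through $y_0$. Lagrange interpolation at $y_0$ has remainder at most $(\tau R)^J/J!\le e^{-J}$. Its weights have total size $m^{O(J)}$. Therefore
\[
m^{-O(q)}\le F(y_0)\le m^{O(J)}e^{-\Delta/4}+e^{-J}+e^{-2\Delta}.
\]
But $J$ has order $m/\ln^{4.5}m$, so $q\ln m=o(J)$ and $J\ln m=o(\Delta)$. This is a contradiction.
\end{IEEEproof}

Let $e_1$ be the first basis vector of $\R^q$. A pair of $m\times q$ matrices $(X,Y)$ is \emph{$p$-calibrated} if $\|X\|,\|Y\|\le3\sqrt m$ and, with $Z=X^\top Y$, there are vectors $u_0,v_0$ such that
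\begin{equation}\label{E:cal}
|v_0|^2=p,\qquad|u_0|\le m^4,\qquad|Zv_0-e_1|\le\eta,\qquad|Z^\top u_0-v_0|\le\eta .
\end{equation}
A \emph{label} is an integer $p\in[m,m^3]$.

In the next lemma, each party's input lies in $\R^{m\times q}\times\Omega'$. This space carries the product of $\gamma$ and a probability measure on a standard Borel space $\Omega'$. Recall that the input pairs producing a given transcript of a deterministic protocol form a product set.

\begin{lemma}\label{L:chain}
Let the parties' inputs range over Borel sets of measure at least $0.9$, and let them run a Borel protocol of at most $C_0$ bits. Then there are a transcript and probability measures $\mu_A,\mu_B$ on $\R^{m\times q}$ with the following properties.
\begin{enumerate}
\item For $\mu_A$-almost every $X$, the set of $\omega$ such that $(X,\omega)$ lies in Alice's set and is consistent with the transcript has measure at least $e^{-m^2}$. The same holds for Bob.
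\item For every label $p$, each product of two sets of $\mu_A$- and $\mu_B$-measure at least $1/2$ contains a $p$-calibrated pair.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Cells.} A cell is a Borel set of inputs on which the restriction of the matrix to a subspace $F\subset\R^q$ is constant. Its measure, always positive, is computed from the Gaussian law of the restriction to $F^\perp$ and the law of $\omega$. A cell is \emph{$a$-spread} if, under its normalized measure, the restriction of the matrix to each subspace $S\subset F^\perp$ has law at most $e^{(\dim S+a)\Delta}\gamma$. By weak continuity, it suffices to check a countable dense family of $S$. Fixing the restriction to $S$ gives a \emph{slice}, which is a cell with subspace $F+S$.

We claim that at least half of any cell of measure $\mu$ is covered by countably many disjoint sets, each with its own subspace $S$, almost all of whose slices are $0$-spread and have measure at least $e^{\Delta\dim S}\mu/2$. We call these slices \emph{good}.

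To prove the claim, take any subset of measure at least $\mu/2$. Let $f_S$ be the density, relative to $\gamma$, of the restriction to $S$ under its normalized measure. Choose $S$ of largest dimension such that $f_S\ge e^{\Delta\dim S}$ with positive probability; $S=\{0\}$ qualifies. Keep the part where this inequality holds. Its slices have the required measure. For nonzero $S'\perp F+S$, maximality gives $f_{S+S'}/f_S\le e^{\Delta\dim S'}$ almost everywhere on this part, so almost all its slices are $0$-spread. A maximal disjoint family of positive-measure sets with good slices is countable, and by this argument leaves less than half of the cell uncovered.

\emph{Invariants.} Start with $F=\{0\}$ for both parties, and discard matrices of norm above $3\sqrt m$. Both cells then have measure at least $1/2$. Round $t=0,1,\dots$ begins with a \emph{thinning}, which replaces each cell by an arbitrary subset of relative measure at least $e^{-\Delta}$. It ends with a \emph{link} of a prescribed weight $s_t\in[0,1]$. Alice is the sender of the link for even $t$, and Bob for odd $t$. Write $X_P,F_P$ for the sender's matrix and subspace, and $X_O,F_O$ for those of the other party.

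Put $w_0=e_1$, $w_{-1}=0$ and $s_{-1}=0$. Just before link $t$, the following will hold.
\begin{itemize}
\item The sender's cell is $2$-spread and the other cell is $5$-spread.
\item Each cell has $\Psi:=\dim F+\Delta^{-1}\ln(1/\text{measure})\le3t+2$.
\item The vector $w_t\in F_P^\perp$ has norm one, and all pairs of inputs from the two cells satisfy
\begin{equation}\label{E:inv}
|\Pi_{F_O}X_O^\top X_Pw_t-s_{t-1}w_{t-1}|\le20m\theta ,
\end{equation}
where $\Pi$ denotes orthogonal projection.
\end{itemize}
These statements hold for $t=0$.

\emph{Link $t$, for $t\le q/8+2$.} Cover half of the other party's cell by good slices. Since a slice has measure at most one, $\dim F_O+\dim S\le\Psi+1$. Hence $\dim F_O+\dim S+\dim F_P\le6t+5<q$. So each input in a good slice admits a unit vector $w$ with
\begin{equation}\label{E:orth}
w\perp F_O+S,\qquad \Pi_{F_P}X_P^\top X_Ow=0 .
\end{equation}
These conditions do not depend on the sender's input, because $X_P$ is fixed on $F_P$. A $\theta$-net of the unit sphere of $F_O^\perp$ has at most $(3/\theta)^q=e^{o(\Delta)}$ points. Thus one net point $w'$ is within $\theta$ of a solution of \eqref{E:orth} for a subfamily of inputs of relative measure at least $e^{-\Delta/4}$.

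Apply Lemma~\ref{L:hit} to $z=X_Pw_t$ and to the restriction of $X_O$ to $F_O^\perp$, drawn from this subfamily. The event
\begin{equation}\label{E:hit}
|\Pi_{F_O^\perp}X_O^\top z-s_tw'|\le\theta
\end{equation}
has probability at least $e^{-\Delta/4}$. The values of $z$ with density below $e^{-\Delta}$ have total probability at most $e^{-\Delta}$. We can therefore fix a value of $z$ that has density at least $e^{-\Delta}$, gives a $4$-spread slice, and gives \eqref{E:hit} conditional probability at least $e^{-\Delta/2}$. This slice is the sender's new cell.

The inputs of the subfamily that satisfy \eqref{E:hit} have relative measure at least $e^{-3\Delta/4}$ in the other cell. So they fill a fraction at least $e^{-\Delta}$ of some good slice. That part of the slice is the other party's new cell, and it is $1$-spread. Each $\Psi$ increases by at most $2$ in the link. The next thinning adds at most $1$ to $\Psi$ and to each spread parameter. This proves the first two invariants, with the roles exchanged.

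Let $w_{t+1}$ be the unit vector orthogonal to $F_O+S$ that is nearest to $w'$. It is within $\theta$ of $w'$ and, for each remaining input, within $2\theta$ of a solution of \eqref{E:orth}. Hence $|\Pi_{F_P}X_P^\top X_Ow_{t+1}|\le18m\theta$. By \eqref{E:hit}, $\ip{w_t}{X_P^\top X_Ow_{t+1}}$ is within $2\theta$ of $s_t$. Together these give \eqref{E:inv} for $t+1$. Moreover, \eqref{E:inv} and \eqref{E:hit} show that all remaining pairs satisfy
\begin{equation}\label{E:link}
|X_O^\top X_Pw_t-s_{t-1}w_{t-1}-s_tw_{t+1}|\le22m\theta .
\end{equation}
The vectors $w_t$ with indices of equal parity are orthonormal.

\emph{Conclusion.} Use the first $\lfloor q/8\rfloor$ thinnings to run the protocol, $\lfloor\Delta\rfloor$ bits at a time, always choosing the likelier value of a bit. Use weight $1$ in these rounds. Both cells then have measure at least $e^{-q\Delta}\ge2e^{-m^2}$. Discard the matrices whose sections in $\Omega'$ have measure below $e^{-m^2}$, which removes at most half of each cell. Let $\mu_A,\mu_B$ be the laws of the matrices in what remains. Property 1 holds.

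The discarding, together with a restriction to the two sets in property 2, is one more thinning. Let $t_0$ be the even member of $\{\lfloor q/8\rfloor,\lfloor q/8\rfloor+1\}$. Continue with $s_t=1$ for $t<t_0$, $s_{t_0}=(p-t_0/2)^{-1/2}$ and $s_{t_0+1}=0$. Put
\[
v_0=w_1-w_3+\dots\pm w_{t_0-1}\mp w_{t_0+1}/s_{t_0}.
\]
Then $|v_0|^2=p$, and the odd links in \eqref{E:link} telescope to $Zv_0\approx e_1$. Next let $u_0=\sum c_tw_t$, over even $t\le t_0$. The even links give $Z^\top u_0\approx v_0$ if $c_{t_0}=\mp s_{t_0}^{-2}$ and, for $t<t_0$, $c_t+c_{t+2}$ is the coefficient of $w_{t+1}$ in $v_0$. This recursion gives $|c_t|\le p$. Both errors are at most $m^4\cdot22m\theta\le\eta$, which proves \eqref{E:cal}.
\end{IEEEproof}

\subsection{The Network}
We take $b=0$ and work with costs, which are negatives of utilities. Set $\alpha=m^{20}$ and $Q=m^{90}=\eta^{-2}$, and fix an integer $1\le\ell\le m$. We describe $A$ together with auxiliary curvatures $a_i$. Only the curvatures depend on the parties' matrices.

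\emph{Arrays.} An array connects an input $h\in\R^{n_1}$ to an output $f\in\R^{n_2}$, where $n_1,n_2\le m$. Let $\mathcal W=\{\pm2^l:\eta\le2^l\le m\}$. For each $i\le n_2$, $j\le n_1$ and $\omega\in\mathcal W$ there is a \emph{switch}. It consists of two agents $x,x'$ with the constraint $x+x'=\omega h_j$. For each $i$ there is also the constraint $\sum_{j,\omega}x=f_i$. The curvatures $(a,a')$ of a switch are $(1,Q-1)$ if it is on and $(Q-1,1)$ if it is off.

Let $W_{ij}$ be the sum of the weights $\omega$ that are on at position $(i,j)$. Put $\tilde W=(1-2/Q)W$ and $T_0=n_1|\mathcal W|\le m^2$. For given $h$ and $f$, the sum of $ax^2+a'x'^2$ over the switches is minimized by
\[
x=\frac{a'\omega h_j+\nu_i}Q,\qquad x'=\frac{a\omega h_j-\nu_i}Q,\qquad \nu=\frac Q{T_0}(f-\tilde Wh).
\]
Indeed, these values are feasible and $ax-a'x'=\nu_i$ is constant along each row. The minimum is
\[
(1-1/Q)\,n_2\Big(\sum_{\omega}\omega^2\Big)|h|^2+\frac Q{T_0}|f-\tilde Wh|^2 .
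\]
The first term is at most $3m^3|h|^2$. Any matrix with entries of size at most $3\sqrt m$ is entrywise within $\eta$ of some $\tilde W$. Fix a Borel rounding rule with this property, clipping larger entries.

\emph{Assembly.} The \emph{core vector} is $\zeta=(\xi,v,z)\in\R\times\R^q\times\R^m$, of dimension $w=1+q+m$. The network has three parts.
\begin{itemize}
\item A corridor consists of agents $\zeta^{(0)},\dots,\zeta^{(\ell)}$ and the coordinatewise constraints $\zeta^{(s)}=\zeta^{(s-1)}$. Alice's end is $\zeta^{(0)}$ and Bob's is $\zeta^{(\ell)}$. The curvatures are $1$, except that Bob's copy of $v$ has curvature $\alpha$.
\item Bob has an array from $v$ to $z$, set to the rounding $\tilde Y$ of $Y$. Alice has an array from $z$ to $\xi e_1$, set to the rounding $\tilde X^\top$ of $X^\top$.
\item Each party has $w$ \emph{offset agents} of curvature $1$, constrained to equal the coordinates of $O\zeta$. Here $(O\zeta)_1=\xi$ and $(O\zeta)_i=\xi+m^{-9}\zeta_i$ for $i>1$. The matrix $O^{-1}$ is integral.
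\end{itemize}
The graph is connected, has $O(m^2)$ vertices and edges, and has diameter $O(\ell)$. Any right-hand side can be met by substitution with polynomial growth: first in the corridor, then in the row sums, then in the remaining constraints. Thus $A$ has full row rank and $\chi=m^{O(1)}$.

Let $x(\zeta)$ minimize $\sum a_ix_i^2$ over the vectors of $\ker A$ with core $\zeta$. It is linear in $\zeta$, and the minimum is
\begin{equation}\label{E:K}
\zeta^\top K\zeta=\alpha|v|^2+Q_1|z-\tilde Yv|^2+Q_2|\xi e_1-\tilde X^\top z|^2+E_0(\zeta),
\end{equation}
where $Q/m^2\le Q_1,Q_2\le Q$ and $|\zeta|^2\le E_0(\zeta)\le4m^3|\zeta|^2$. Let $e_\xi$ be the unit vector of the coordinate $\xi$.

\begin{lemma}\label{L:read}
If $p$ is a label and $(X,Y)$ is $p$-calibrated, then every coordinate of $O\zeta^\circ$ is within $2m^{-6}$ of $1$, where $\zeta^\circ=\alpha pK^{-1}e_\xi$.
\end{lemma}
\begin{IEEEproof}
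The vector $\zeta^\circ=(\xi,v,z)$ minimizes $\zeta^\top K\zeta-2\alpha p\xi$. By \eqref{E:cal} and \eqref{E:K}, the trial point $(1,v_0,Yv_0)$ has value at most $-\alpha p+m^8$.

Put $E=\zeta^{\circ\top}K\zeta^\circ=\alpha p\xi$. Since $\xi^2\le E$, we have $\sqrt E\le\alpha p\le m^{23}$. Equation \eqref{E:K} and the rounding bound give $|Zv-\xi e_1|\le8m^{3/2}\sqrt{E/Q}$. Also, \eqref{E:cal} gives $|\ip{u_0}{e_1}-p|\le2m^4\eta$. The identity
\[
\ip{v_0}v-p\xi=\ip{v_0-Z^\top u_0}v+\ip{u_0}{Zv-\xi e_1}+\xi(\ip{u_0}{e_1}-p)
\]
now shows that $|\ip{v_0}v-p\xi|\le m^6\sqrt{E/Q}\le m^{-16}$. Hence
\[
-\alpha p+m^8\ge\alpha|v|^2-2\alpha p\xi\ge-\alpha p+\alpha|v-v_0|^2-2\alpha m^{-16}.
\]
So $|v-v_0|\le2m^{-6}$, and then $|\xi-1|\le m^{-6}$. Finally, $|z-\tilde Yv|\le m\sqrt{E/Q}$ gives $|\zeta^\circ|\le m^3$. The claim follows from the definition of $O$.
\end{IEEEproof}

Call a pair $(x,\pi)$ of allocation and price vectors \emph{balanced} if $x\in\ker A$ and $\pi\perp\ker A$. Take $x=x(\zeta)$ and $\pi_i=a_ix_i$. Add vectors $r_A,r_B$ to the prices of the two sets of offset agents, and subtract $\alpha g$ from the price of Alice's copy of $\xi$. By minimality, $\sum a_ix_i(\zeta)\hat x_i=\hat\zeta^\top K\zeta$ for every $\hat x\in\ker A$ with core $\hat\zeta$. Hence this pair is balanced exactly when
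\begin{equation}\label{E:bal}
r_A+r_B=O^{-\top}(\alpha ge_\xi-K\zeta).
\end{equation}

We now choose, in order, several quantities of size $m^{O(1)}$ that do not depend on $X,Y$. The explicit formulas above give a positive integer $\Lambda$ such that $x(\zeta)$ and $K\zeta$ are integral for all $\zeta\in\Lambda\Z^w$. If $g$ is an integer and $\zeta$ is a point of $\Lambda\Z^w$ nearest to $\alpha gK^{-1}e_\xi$, then the right side of \eqref{E:bal} is an integer vector $c$ of size $m^{O(1)}$, independently of $g$. Choose an integer $R$ that always exceeds $10w\|c\|_\infty$. For each label put
\[
I_p=\{x\in\Z:|px/g-1|\le m^{-5}\}.
\]
Choose $g$ so large that these sets are more than $2R$ apart and that, by Lemma~\ref{L:read}, all coordinates of $O\zeta$ lie in $I_p$ whenever $(X,Y)$ is $p$-calibrated. Let $H_0$ bound all coordinates of $x(\zeta)$ for these points $\zeta$.

Finally, let $a^\sharp$ and $K^\sharp$ correspond to the setting in which all switches are off. In that setting each $x_i(\cdot)$ is a nonzero linear form. So some $\zeta^\sharp\in\Lambda\Z^w$ of size $m^{O(1)}$ has $x_i^\sharp:=x_i(\zeta^\sharp)\ne0$ for all $i$. Put $c^\sharp=O^{-\top}K^\sharp\zeta^\sharp$.

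\subsection{The Utilities}
A \emph{table} assigns to each label $p$ an entry $(r[p],j[p])\in\{-R,\dots,R\}^w\times\{1,\dots,m^3\}$. Let $\mathcal J=\{2,\dots,2m^3\}$ be the set of \emph{addresses}. A party's input with $T$ stages consists of a matrix, a table, and one input with $T-1$ stages for each address. There is only one input with no stages. The space $\Omega_T$ of these inputs carries the product measure with Gaussian matrices and uniform tables.

For each agent we define its \emph{admissible sequences} of $2T$ digits. A digit is a point of $\Z^2$, read as an allocation and a price.
\begin{itemize}
\item The first digit of an agent that is not an offset agent is any $(x,a_ix)$ with $|x|\le H_0$. Here $a_i$ is determined by its party's matrix. Alice's copy of $\xi$ subtracts $\alpha g$ from the price. The first digit of the $i$th offset agent is any $(x,x+r_i[p])$, where $p$ is a label and $x\in I_p$.
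\item The second digit is any $(jx_i^\sharp,\,ja_i^\sharp x_i^\sharp)$ with $j\in\mathcal J$. Each offset agent subtracts from the price its own coordinate of $j[p]c^\sharp$, where $p$ is the label of its first digit.
\item The remaining digits form an admissible sequence for the input at address $j$. The second digit determines $j$, because $x_i^\sharp\ne0$.
\end{itemize}
The sequences of an agent depend on at most one party's input, and those of corridor agents depend on neither. Let $H=m^{O(1)}$ bound all coordinates of all digits. Given the preceding digits, the possible next digits form a strictly increasing subset of $\Z^2$.

Associate with a sequence the point $\sum_{t=0}^{2T-1}(8H)^{-t}(x_t,\pi_t)$. Suppose that two sequences of an agent first differ in position $t$. In units of $(8H)^{-t}$, the two coordinate differences there have the same sign and sizes in $[1,2H]$. The later digits change each by less than $1/3$. So all secant slopes between the finitely many points lie strictly between $1/(4H)$ and $4H$.

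We may therefore pass a $C^1$ function $\phi_i'$ through these points, with derivative in $[1/(4H),4H]$ on $\R$. Put $U_i=-4H\phi_i$. Its curvature lies in $[1,16H^2]$ \emph{for every $T$}. It depends on the matrices only through their roundings.

Call a pair of inputs \emph{exact} if the agents have admissible sequences whose digits in each position form a balanced pair. The weighted sums are then balanced and satisfy $\pi_i=\phi_i'(x_i)$. Thus they give the optimum of \eqref{E:num}, and $|y^\star|\le m^{O(1)}$ uniformly in $T$.

\begin{lemma}\label{L:sum}
Let $T\ge1$, and let $\mathcal S_A,\mathcal S_B\subset\Omega_T$ have measure at least $0.9$. Consider a protocol of at most $(T-1)C_0$ bits. Suppose that the sets and the protocol depend on the matrices only through their roundings. Then two exact pairs in $\mathcal S_A\times\mathcal S_B$ have the same transcript, the same first $2T-2$ digits, and different labels in the last stage.
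\end{lemma}
\begin{IEEEproof}
A set in a product space lies inside the product of its coordinate projections. So if it has measure at least $e^{-m^2}/2$, at most $11m^2$ of these projections have measure below $0.9$. We use this fact twice.

Apply Lemma~\ref{L:chain} to the first $C_0$ bits, and keep only inputs consistent with the resulting transcript. Consider a matrix $X$ as in property 1. Call a table \emph{heavy} for $X$ if the families of sub-inputs that complete them to a kept input have measure at least $e^{-m^2}/2$. The heavy tables have measure at least $e^{-m^2}/2$. Call $p$ \emph{open} for $X$ if their entries at $p$ cover a fraction at least $0.9$ of all possible entries. All but $11m^2$ labels are open.

The same holds for Bob. By averaging, at least two labels are each open with probability at least $1/2$ under both $\mu_A$ and $\mu_B$. For either label $p$, property 2 gives a $p$-calibrated pair $(X,Y)$ such that $p$ is open for both matrices. Let $\zeta$ and $c$ be its lattice point and integer vector.

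For each covered entry of each party, fix a heavy table that has this entry at $p$. Call an address \emph{bad} for the entry if the completions of this table project, at that address, to a set of measure below $0.9$. Each entry has at most $11m^2$ bad addresses.

Draw $r_A,j_A,j_B$ independently and uniformly, and put $r_B=c-r_A$. The law of $r_B$ is within total variation $0.1$ of uniform. So $(r_A,j_A)$ fails to be covered with probability at most $0.1$, and $(r_B,j_B)$ with probability at most $0.2$. Given either entry, the address $j=j_A+j_B$ is uniform over $m^3$ values, so it is bad for that entry with probability at most $11/m$. Fix an outcome in which none of these failures occurs, and take the corresponding tables.

The allocations $x(\zeta)$ give admissible first digits with label $p$. They are balanced by \eqref{E:bal}, since $r_A+r_B=c$. The allocations $jx^\sharp$ give admissible second digits. They are balanced by \eqref{E:bal} with $K^\sharp$ in place of $K$ and $0$ in place of $g$, since the price offsets add up to $-jc^\sharp$. Every agent then passes to address $j$.

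If $T=1$, the two choices of $p$ prove the lemma. Otherwise, use one of them. The projections at address $j$ are subsets of $\Omega_{T-1}$ of measure at least $0.9$. Each party extends every member of its projection to a kept input with the chosen matrix and table, by a rule that depends only on roundings. The rest of the protocol becomes a protocol of at most $(T-2)C_0$ bits on these subsets. An exact pair of sub-inputs extends to an exact pair with the two digits just found. Induction completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T:conv}}
Replace each $U_i(x)$ by $\rho^{-2}U_i(\rho x)$, with one $\rho=m^{O(1)}$, so that all exact pairs give problems in $\mathcal P(A,16H^2)$. In the two problems of Lemma~\ref{L:sum}, the optimal allocations of Alice's first offset agent differ by at least $\varepsilon_T=\rho^{-1}(8H)^{-2T}$.

Suppose that a scheme has worst-case error at most $\varepsilon_T/8$ at time $k$, where $T\ge2$. For $1\le s\le\ell$, let layer $s$ consist of the agents $\zeta^{(s)}$ and the NNs of the constraints $\zeta^{(s)}=\zeta^{(s-1)}$. The layers are disjoint, so one of them sends at most $B_k/\ell$ bits. This layer does not depend on the inputs, because the alphabets are fixed.

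Cut the graph between the NNs and the agents of this layer. Alice and Bob simulate the two sides by exchanging the layer's symbols. This takes at most $2B_k/\ell$ bits, since $\lceil\log a\rceil\le2\log a$ for positive integers $a$. Alice then sends the estimate of her first offset agent, clipped to $[-1,1]$ and rounded to within $\varepsilon_T/8$. This takes $O(T\log m)$ bits.

The resulting transcript would separate the two pairs of Lemma~\ref{L:sum}. Therefore
\[
2B_k/\ell+O(T\log m)>(T-1)C_0,
\]
and so $B_k\ge\ell TC_0/8$ for large $m$. It follows that the worst-case error exceeds $\varepsilon_T/8$ when $T=2+\lfloor8B_k/(\ell C_0)\rfloor$. That is,
\[
\log\sup|\epsilon_k|\ge-O(\log m)-O\!\left(\frac{\log^{10}m}{\ell m^2}\right)B_k .
\]
Take $m$ of order $\sqrt n$ and $\ell$ of order $\min\{D,\sqrt n\}$, with sufficiently small constants. This gives \eqref{E:fin}. Dividing by $k$ proves the theorem. \hfill$\blacksquare$

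\section{Proof of Theorem \ref{T:ach}}\label{A:ach}
A \emph{word} has $O(L)$ bits. A quantity is \emph{moderate} if it is at most $\Gamma^{O(1)}$. An error is \emph{negligible} if it can be made smaller than any prescribed fixed power of $1/\Gamma$ by adjusting constants, such as the word length.

\subsection{Preliminary Lemmas}
We use a rooted tree whose nodes, called \emph{pieces}, are connected subgraphs. The root is the whole graph, and the children of a piece partition its edges. Each piece is simulated by one of its vertices, its \emph{leader}. For a vertex $v$, let $\mathcal T_v$ be the smallest subtree containing all leaves to which $v$ belongs, and fix one of these leaves as the \emph{home} of $v$. Let $d_e$ be the number of subtrees $\mathcal T_v$ that contain the tree edge $e$. A \emph{sweep} sends $O(d_e+1)$ words along each $e$, first toward the root and then back.

\begin{lemma}\label{L:tree}
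For $1\le h\le n$ there is such a tree whose leaves have diameter $O(h\log n)$, for which $\sum_e(d_e+1)=O(n/h)$, and on which a sweep costs $O(nL\log^2n)$ broadcast bits.
\end{lemma}
\begin{IEEEproof}
To split a piece at scale $s$, grow balls $V_0\subset V_1\subset\cdots$ about a non-isolated vertex of what remains of it. Stop at the first $r$ with $|V_{r+1}|\le(1+1/s)|V_r|$; then $r\le s\log n$. The remaining edges that meet $V_r$ form a child. Delete $V_r$ and repeat. The children have diameter $O(s\log n)$. Their vertex counts add up to at most $1+1/s$ times that of the parent.

Apply this to all current pieces at the scales $s=2^{\lfloor\log n\rfloor},\dots,2^{\lfloor\log h\rfloor}$, halving $s$ each time. The pieces of scale $s$ have at most $ne^{2/s}$ vertices, counted with multiplicity. The edge above a piece lies in $\mathcal T_v$ exactly when $v$ belongs to this piece and to another of the same scale. So the numbers $d_e$ at scale $s$ sum to at most $2n(e^{2/s}-1)=O(n/s)$. By connectedness, $d_e\ge1$ unless the piece is the whole graph.

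A message on $e$ is relayed along a path of length $O(s\log n)$ in the parent piece. Each of the $O(\log n)$ scales thus costs $O(n\log n)$ words.
\end{IEEEproof}

\begin{lemma}\label{L:lin}
Attach each unknown of a linear system to a subtree, with at most $d_e$ of these subtrees containing $e$. Let $P=\sum_SP_S$ and $r=\sum_Sr_S$. Here the symmetric matrix $P_S$ and the vector $r_S$ are known to piece $S$, are moderate, and involve only unknowns attached to $S$. Suppose that all principal submatrices of $P$ have inverses of moderate norm, and that the $P_S$ are initially public.

Then one sweep solves $Py=r$ with negligible error, and all pieces attached to an unknown obtain the same value for it. This remains true after a moderate number of private rank-one changes of the $P_S$ that preserve the bounds, at a cost of one sweep per change.
\end{lemma}
\begin{IEEEproof}
Eliminate each unknown at the top node of its subtree. A piece adds $P_S$ to the matrices received from its children, eliminates its unknowns, and passes the Schur complement to its parent. Initially all these matrices are public. The unknowns eliminated below a tree edge index a principal submatrix of $P$. Hence all Schur complements, inverses of pivot blocks and reduced right-hand sides are moderate.

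A solve passes reduced right-hand sides up and values of unknowns down, at most $d_e$ numbers in each direction. A rank-one change of a matrix changes its Schur complement by rank at most one. So a change of $P_S$ is passed to the root as one vector and one sign per edge.

Rounding such a vector is equivalent to a negligible perturbation of the sender's $P_S$. Rounding a reduced right-hand side is equivalent to a negligible perturbation of its $r_S$. Rounding a block of unknowns when it is computed changes the final residual by a block of columns of a Schur complement of $P$ times the rounding error. All these effects add, and $\|P^{-1}\|$ is moderate.
\end{IEEEproof}

The next proof uses three published facts.
\begin{enumerate}
\item[(a)] If $\zeta\in\R^d$ has a log-concave density $f$, then $\operatorname{Var}\ln f(\zeta)\le d$ \cite{FMW}.
\item[(b)] If also $d\ge2$ and $\zeta$ has identity covariance, then $\operatorname{Var}\psi(\zeta)\le C\log d\cdot\E|\nabla\psi(\zeta)|^2$ for smooth $\psi$ \cite{Kla}.
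\item[(c)] The function $\mathrm{dist}(H,H')=\sum_i|\ln\lambda_i(H^{-1}H')|$, where $\lambda_i$ are the eigenvalues, is a metric on positive definite matrices \cite{Bha}.
\end{enumerate}

\begin{lemma}\label{L:cvx}
Take $h=\sqrt n$. Let each tree edge $e$ carry $d_e$ variables in $[-1,1]$. Let each piece $S$ hold a convex function $g_S$ of the variables on its incident edges, with a moderate Lipschitz constant. Then $O(\sqrt nL^{3/2})$ sweeps minimize $\sum_Sg_S$ with negligible error.
\end{lemma}
\begin{IEEEproof}
\emph{Reformulation.} Subtract $g_S(0)$ and apply a common moderate rescaling, so that $|g_S|\le t_0$ for a small fixed power $t_0$ of $1/\Gamma$. Give each piece its own copy $z_S$ of its variables, and let $\mathcal K\subset\R^d$ be the product of the convex bodies
\[
\{(z_S,u_S):\ \|z_S\|_\infty\le1,\ g_S(z_S)-2\le u_S\le1\}.
\]
Then $d=O(\sqrt n)$ and $[-1,1]^d\subset\mathcal K\subset[-3,3]^d$. We must minimize $c^\top\zeta=\sum u_S$ over $\zeta\in\mathcal K$ subject to $B\zeta=0$. This constraint equates the two copies of each variable, so $BB^\top=2I$.

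Let $\mu(\theta)$ and $H(\theta)$ be the mean and covariance of the density proportional to $e^{\ip\theta\zeta}$ on $\mathcal K$. The derivative of $\mu$ is $H$, which is block diagonal. Each piece can compute its own blocks from its part of $\theta$. Write $|v|_\theta^2=v^\top H(\theta)v$.

\emph{Estimates.} Fact (a) gives $|\theta|_\theta^2\le d$. For $p\in\mathcal K$ and $0\le s<1$, the map $\zeta\mapsto(1-s)\zeta+sp$ sends $\mathcal K$ into itself. Comparing the integrals of $e^{\ip\theta\zeta}$ over $\mathcal K$ and its image, and differentiating at $s=0$, gives
\begin{equation}\label{E:gap}
\ip\theta{p-\mu}\le d .
\end{equation}
For $s=1/(2d+6\sqrt d|\theta|)$, the image of our density under this map is at most $e^2$ times the density. Taking $p$ to be a unit vector and its negative gives two such images whose means are $2s$ apart. Hence $e^{-2}s^2I\preceq H\preceq9dI$.

Let $\xi=H^{-1/2}(\zeta-\mu)$. The derivative of $H$ in direction $v$, multiplied on both sides by $H^{-1/2}$, is $G=\E[\ip\xi{H^{1/2}v}\xi\xi^\top]$. By Cauchy--Schwarz, $\|G\|_F^2\le|v|_\theta(\operatorname{Var}\xi^\top G\xi)^{1/2}$. Fact (b) then gives $\|G\|_F\le\beta|v|_\theta$, with $1\le\beta=O(\sqrt L)$. Put $a=1/(100\beta)$. Integrating along the segment shows that a move with $|v|_\theta\le5a$ changes $H$ by a factor in $[0.9,1.1]$ and by $O(1)$ in relative Frobenius norm. It therefore moves $H$ a distance $O(\sqrt d)$ in the metric (c).

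\emph{Path following.} We keep $\theta=-tc+B^\top y$. Let $P=BHB^\top$ and $\nu=|P^{-1/2}B\mu|$. Then
\begin{equation}\label{E:yB}
|y^\top B\mu|\le\nu|B^\top y|_\theta\le\nu(\sqrt d+3td).
\end{equation}
If $\nu\le1$, then \eqref{E:gap} with $p=\theta/|\theta|$ gives $|\theta|=O(d(1+t))$. So $H$ and $H^{-1}$ are moderate as long as $t$ is.

Start at $t=t_0$ and $y=0$. The density of each $z_S$ is uniform up to a factor $1+O(t_0)$, so $\nu\le a$ if $t_0$ is small enough. An iteration first multiplies $\theta$ by $1+a/\sqrt d$. This is a move of size at most $a$, after which $\nu\le3a$.

The iteration then adds $-\tilde P^{-1}B\mu$ to $y$, where $\tilde P=B\tilde HB^\top$ and $0.9H\preceq\tilde H\preceq1.1H$. This Newton step is a move of size at most $\nu/0.9\le5a$. The new value of $B\mu$ is $(\tilde P-\bar P)\tilde P^{-1}B\mu$, where $\bar P$ is the average of $P$ along the move. So $\nu$ is multiplied by at most $0.2/0.9^{3/2}<1/4$, apart from a negligible error. Thus $\nu\le a$ again.

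After $O(\beta\sqrt dL)$ iterations, $t$ reaches any prescribed fixed power of $\Gamma$. Another $O(L)$ Newton steps make $\nu$, and hence $B\mu$, negligible. Apply \eqref{E:gap} at an optimal point and use \eqref{E:yB}. This shows that $c^\top\mu$ exceeds the optimum by at most $(d+|y^\top B\mu|)/t$, which is negligible. Since $\mu\in\mathcal K$, averaging the two copies of each variable gives the required point.

\emph{Cost.} Start with $\tilde H=I$. Before a Newton step, each piece diagonalizes its blocks of $H$ and $\tilde H$ simultaneously. It resets to $1$ each relative eigenvalue outside $[0.95,1.05]$, by one rank-one change of $\tilde H$. The intermediate matrices and their inverses are moderate.

Each change lowers $\mathrm{dist}(\tilde H,H)$ by at least $0.04$. This distance is initially $O(dL)$ and grows by $O(\sqrt d)$ per move. There are therefore $O(\beta dL)$ changes in all. By Lemma~\ref{L:lin}, each change and each Newton step takes $O(1)$ sweeps, including a sweep to select the next piece that needs a change. Padding with dummy sweeps makes the schedule independent of the data.
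\end{IEEEproof}

\begin{lemma}\label{L:sep}
Let agent $i$ hold a convex function $\phi_i$ on $[-1,1]$ with a moderate Lipschitz constant, and let NN $j$ hold a moderate $b_j$. Then $f(x)=\sum_i\phi_i(x_i)+\|Ax-b\|_1$ can be minimized over $[-1,1]^M$ with negligible error, using $O(n\min\{D,\sqrt n\}L^6)$ bits. The same holds for $A^\top$ with the roles of agents and NNs exchanged.
\end{lemma}
\begin{IEEEproof}
If $D\le\sqrt n$, use the tree consisting of the root alone. Otherwise take $h=\sqrt n$. Assume $\phi_i(0)=0$, and let $\eta$ be a negligible power of two. The algorithm works in rounds, starting from $x=0$ and keeping $x$ on the grid $\eta\Z^M$.

In a round, agent $i$ sends $x_i$ to the leader of its home. It also sends the values of $\phi_i$, rounded to multiples of $\eta$, at $x_i$, at $\pm1$, and at the points $x_i\pm2^l\eta$, $l\ge0$, of $[-1,1]$. NN $j$ sends its rounded $b_j$ to the leader of its home. The lower convex envelope $\psi_i$ of the received values has moderate slopes. It is within $\eta$ of the exact piecewise linear interpolant $\bar\psi_i\ge\phi_i$.

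Let $x'$ minimize $f$. Unless $|x_i'-x_i|<\eta$, one of the sample points lies between $(x_i+x_i')/2$ and $x_i'$. In either case, convexity gives
\[
\bar\psi_i\big((x_i+x_i')/2\big)\le\big(\phi_i(x_i)+\phi_i(x_i')\big)/2
\]
up to a negligible error. So minimizing $\tilde f=\sum\psi_i+\|Ax-b\|_1$ halves the optimality gap of $f$, up to a negligible error. Hence $O(L)$ rounds suffice.

If the tree is the root alone, its leader minimizes $\tilde f$. Otherwise, put a variable $z_{e,v}$ on each edge $e$ of each $\mathcal T_v$, and give each piece $S\in\mathcal T_i$ a local copy $x_{S,i}\in[-1,1]$ of $x_i$. Piece $S$ holds the following terms:
\begin{itemize}
\item $\psi_i(x_{S,i})$, if it is the home of agent $i$;
\item $n\chi|z_{e,i}-x_{S,i}|$, for each agent $i$ and each incident edge $e\in\mathcal T_i$;
\item for each NN $j$ with $S\in\mathcal T_j$, the absolute value of its local balance.
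\end{itemize}
The local balance is the sum of the $z_{e,j}$ on child edges, minus $z_{e,j}$ on the parent edge, where absent variables count as zero. A leaf adds $A_{ji}x_{S,i}$ for each of its edges $ij$, and the home of $j$ subtracts $b_j$.

Each column of $A$ has $\ell_1$ norm at most $n\chi$. By the triangle inequality, the sum of all terms is therefore at least $\tilde f$ evaluated at the home copies. Equality holds when all copies agree and the $z_{e,j}$ are the partial sums below $e$. These sums lie in a moderate interval, which we rescale to $[-1,1]$. Each piece minimizes its terms over its local copies, which defines $g_S$. Lemma~\ref{L:cvx} applies, and the leaders return the rounded home copies to the agents.

In one round, collecting and returning data costs $O(n\min\{D,\sqrt n\}L^3)$ bits. The sweeps are needed only if $D>\sqrt n$, and cost $O(n^{3/2}L^{9/2})$ bits. The argument used neither the rank of $A$ nor $N<M$, so it also applies to $A^\top$.
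\end{IEEEproof}

\subsection{Proof of Theorem \ref{T:ach}}
It suffices to construct the slow step. Consider the rescaled problem. On $[-1,1]$ we have $|U_i'|\le\chi+2\kappa$, and also $|b|\le\chi$. Apply Lemma~\ref{L:sep} with $\phi_i=-U_i$. Since $\|\lambda^\star\|_\infty\le1$,
\[
f(x)\ge-\sum_iU_i(x_i)+\ip{\lambda^\star}{Ax-b}\ge f(x^\star)+\tfrac12|x-x^\star|^2 .
\]
So the agents obtain a point $x$ at negligible distance from $x^\star$.

The vector $\pi=(U_i'(x_i))_i$ is then at negligible distance from $A^\top\lambda^\star$. Apply the lemma again to minimize $\|A^\top\lambda-\pi\|_1$ over $[-1,1]^N$. Because $\sigma_{\min}(A)\ge1/\chi$, the NNs obtain $\lambda^\star$ with negligible error. One further word per vertex updates the center, and the radius can be halved. Repeating this step with a periodic schedule proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T:point}}\label{A:point}
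\emph{The fast step.} For the rescaled problem, put $F(y)=(-U'(x)+A^\top\lambda,\ Ax-b)$. Each vertex knows its own coordinate of $F(0)$. Since $F(y^\star)=0$, we have $F(0)=-Jy^\star$, where
\[
J=\begin{pmatrix}\operatorname{diag}(\bar a)&A^\top\\A&0\end{pmatrix}
\]
and $\bar a_i$ is the average curvature between $0$ and $x_i^\star$. The inverse of $J$ is moderate, because $A\operatorname{diag}(\bar a)^{-1}A^\top\succeq I/(\kappa\chi^2)$.

Let $\eta$ be a sufficiently small fixed power of $1/\Gamma$. Suppose that public numbers $\hat a_i\ge1$ satisfy $|\hat a_i-\bar a_i|\le\eta$. Form $\hat J$ from $J$ by replacing $\bar a$ with $\hat a$ and the zero block with $-\eta I$. Then $\|\hat J-J\|\le\eta$, so $-\hat J^{-1}F(0)$ is within $1/(2\Gamma)$ of $y^\star$.

In any principal submatrix of $\hat J$, changing the signs of the NN rows gives a matrix whose symmetric part is at least $\eta I$. So its inverse has norm at most $1/\eta$. Use the tree of Lemma~\ref{L:tree} with $h=1$, and attach the unknown of vertex $v$ to $\mathcal T_v$. Assign each off-diagonal entry of $\hat J$ to the leaf containing its edge, and each diagonal entry to the corresponding home.

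Each vertex sends its coordinate of $F(0)$ to its home. By Lemma~\ref{L:lin}, one sweep solves the system. The results are returned to the vertices and broadcast. This divides the radius by $\Gamma=2^L$ at a cost of $O(nL\log^2n)$ bits.

\emph{The epochs.} After the slow step of an epoch, agent $i$ rounds $-U_i''(\hat x_i)$ to within $\eta/2$, obtaining $\hat a_i\ge1$. It checks whether $|U_i''+\hat a_i|\le\eta$ on $[\hat x_i-2\rho,\hat x_i+2\rho]$. The numbers $\hat a_i$ and the outcomes are relayed to all vertices. The interval contains $x_i^\star$ and all later centers. So if every check succeeds, all fast steps of the epoch are valid.

These intervals lie in $[-4,4]$, and $\rho\le2^{-t}$ at this point of epoch $t$. By equicontinuity, all checks succeed from some epoch on, and that epoch can be chosen uniformly over $\mathcal C$. The first $t$ epochs then contain $t^2/2+O(t)$ valid fast steps. Everything else in them costs $O(t)$ bits, with a constant that now depends on $A$, $\kappa$ and $\mathcal C$. Asymptotically, therefore, $L$ bits of accuracy cost $O(nL\log^2n)$ transmitted bits. This proves the first statement.

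\emph{The converse.} For $U_i(x)=c_ix-x^2/2$ we have $y^\star=J^{-1}(c,b)$, with all $\bar a_i=1$. The admissible data form a bounded subset of $\R^n$. At time $k$, some vertex $v$ has sent at most $B_k/n$ bits. Since $v$ is not isolated, its coordinate vector is not an eigenvector of $J$. Hence $(J^{-1})_{uv}\ne0$ for some $u\ne v$.

Fix the data of all vertices other than $v$. The estimate of $u$ is then a function of the symbols of $v$, so it takes at most $2^{B_k/n}$ values. By Fubini's theorem, the data for which $|\epsilon_k|\le k^{-2}2^{-B_k/n}$ have measure at most $k^{-2}$ times a constant depending on $A$. By the Borel--Cantelli lemma, almost every problem violates this inequality for all large $k$. Thus $\underline{\mathsf d}\ge-2\RQ/n$. \hfill$\blacksquare$

\end{document}
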